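\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}

\title{The Approximation Threshold of Unconstrained\\ Fully Adaptive Submodular Maximization Is $\sqrt2-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a non-monotone fully adaptive submodular function can be maximized without constraints. For ordinary submodular functions the answer is $1/2$, whereas the best published guarantee in the adaptive setting is $1/e$. We first prove that a one-pass policy, which makes at most $n$ value oracle queries on $n$ items, obtains a $\sqrt2-1$ fraction of the utility of an optimal adaptive policy. Our main result is that this ratio is optimal. Under the Unique Games Conjecture, no polynomial-time policy achieves a larger constant unless $\mathrm{NP}=\mathrm{RP}$, even when the utility function and the prior are given explicitly. The same threshold holds under a cardinality constraint $k\ge n/\sqrt2$. Our reduction also rules out every ratio above $\sqrt2/3<1/2$ when the states are independent and the function is pointwise submodular. For general $k$, it rules out every ratio above $2/5$ under the Small Set Expansion Hypothesis.
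\end{abstract}

\section{Introduction}

The unconstrained maximization of a non-negative submodular function is well understood. The double greedy algorithm of \citet{bfns15} achieves the ratio $1/2$ in linear time, and \citet{fmv11} show that any larger constant needs exponentially many value queries. Under a cardinality constraint, the random greedy algorithm of \citet{bfns14} achieves $1/e$. This ratio has since been raised to $0.401$ \citep{bf24} and, very recently, to $4/9-\epsilon$ \citep{al26}.

Much less is known in the adaptive model of \citet{gk11}. There every item has a random state, selecting an item reveals its state, and a selection cannot be undone. \citet{gkk15} obtain the ratio $1/e$ under a cardinality constraint for functions that are both adaptive submodular and pointwise submodular. \citet{tang21} removes the second assumption and obtains $1/e-\epsilon$ in linear time. Knapsack and other constraints are treated by \citet{afllr20} and \citet{tang21b}. We know of no published ratio above $1/e$, even when there is no constraint at all, and of no published result that excludes an adaptive version of the double greedy guarantee.

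We settle the unconstrained problem for the class of \emph{fully adaptive submodular} functions, which was introduced by \citet{tang21}. For these functions, diminishing returns hold for the best policy on any group of items as well as for single items. The class contains every adaptive submodular function with independent states, and it also allows correlated states.

A small example shows what makes the adaptive problem different. Suppose that transmitter $a$ interferes badly with transmitter $b$ with a small probability, and that we learn whether it does when we switch $a$ on. If $a$ comes first, we can leave $b$ off in the rare bad case and lose almost nothing. If $b$ comes first, we pay the expected cost of the interference in full. A policy must therefore choose an \emph{order} as well as a set, and good orders are hard to find.

\textbf{Our contributions.}
We show that scanning the items in random order, and selecting each one whose marginal utility is positive, achieves the ratio $\sqrt2-1\approx0.414$ against the optimal adaptive policy (Theorem~\ref{thm:alg}). It is enough to scan $\lceil n/\sqrt2\rceil$ items. We then prove that every larger ratio is Unique Games-hard (Theorem~\ref{thm:hard}). So this simple policy is optimal among all polynomial-time policies, both without a constraint and for every cardinality constraint $k\ge n/\sqrt2$. Two variants of the reduction give further bounds. The ratio $1/2$ remains out of reach with independent states and pointwise submodularity (Theorem~\ref{thm:ind}). For general $k$, every ratio above $2/5$ is hard under the Small Set Expansion Hypothesis (Theorem~\ref{thm:card}). Each of the three upper bounds lies strictly below a ratio that is achievable in the corresponding non-adaptive problem.

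The closest earlier result is due to \citet{haj26}. For an ordinary submodular function, he shows that the positive marginal values along a random order estimate the optimum within a factor $\sqrt2-1$, and that the factor is tight for this estimate. The case of Theorem~\ref{thm:alg} with a single state and $k=n$ should be credited to that work. In that setting $\sqrt2-1$ is the limit of one method, and double greedy does better. We show that the bound extends to an adaptive benchmark with correlated states, and that it then becomes the limit of \emph{all} efficient methods. Our analysis uses a sampling lemma of \citet{ty21}. Our reduction combines the hardness of ordering problems \citep{ghmrc11} with threshold secret sharing \citep{shamir79,isn89}. A different barrier below $1/2$, namely $0.4971$, is proved by \citet{abhkm26} for the secretary model. There the order is imposed and future items are unknown, whereas our policies see the whole instance and choose the order.

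\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. We abbreviate $S\cup\{e\}$ to $S+e$ and $S\setminus\{e\}$ to $S-e$.

\subsection{Items and States}

Let $E$ be a set of $n$ items and let $O$ be a finite set of states. A random \emph{realization} $\Phi:E\to O$ is drawn from a known prior, and $\Phi_S$ denotes its restriction to $S\subseteq E$. A \emph{partial realization} $\psi$ assigns states to a set $\dom(\psi)\subseteq E$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. The utility function is $f:2^E\times O^E\to\mathbb R_{\ge0}$.

\subsection{Policies and Problem Formulation}

A policy $\pi$ selects items one at a time, sees the state of each selected item, and may stop at any point. It may use random bits that are independent of $\Phi$. Let $E(\pi,\Phi)$ be the set that it selects, and let
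\[
f_{avg}(\pi)=\E[f(E(\pi,\Phi),\Phi)].
\]
Given $k\in[n]$, a policy is feasible if it never selects more than $k$ items. We denote by $\OPT_k$ the largest value of $f_{avg}$ over feasible policies. The unconstrained problem is the case $k=n$, and $\OPT=\OPT_n$.

\subsection{Adaptive and Fully Adaptive Submodularity}

The conditional expected marginal utilities of an item and of a policy are
\begin{align*}
\Delta(e\mid\psi)&=\E[f(\dom(\psi)+e,\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi],\\
\Delta(\pi\mid\psi)&=\E[f(\dom(\psi)\cup E(\pi,\Phi),\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi].
\end{align*}
A \emph{value oracle} query returns $\Delta(e\mid\psi)$.

Let $e_1,e_2,\dots$ be the items outside $\dom(\psi)$ that $\pi$ selects. Let $\psi_{r-1}$ consist of $\psi$ and the states seen before $e_r$. Once the random bits of $\pi$ are fixed, $\pi$ reaches a node of its decision tree exactly when $\Phi$ agrees with the observations on the path to that node. Telescoping therefore gives
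\begin{equation}\label{eq:tele}
\Delta(\pi\mid\psi)=\E\Big[\sum_r\Delta(e_r\mid\psi_{r-1})\Bigm|\Phi\sim\psi\Big].
\end{equation}

\begin{definition}[Adaptive Submodularity; \citealp{gk11}]
The function $f$ is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

For $W\subseteq E$ and $a\in[n]$, let $V(\psi,W,a)$ be the maximum of $\Delta(\pi\mid\psi)$ over policies that select at most $a$ items, all from $W$. We put $V(\psi,W)=V(\psi,W,n)$.

\begin{definition}[Fully Adaptive Submodularity; \citealp{tang21}]
An adaptive submodular function is fully adaptive submodular if $V(\psi,W,a)\ge V(\psi',W,a)$ for all $\psi\subseteq\psi'$, all $W\subseteq E$ and all $a\in[n]$.
\end{definition}

For monotone functions, the inequality for $V$ already implies adaptive submodularity. In general it controls only $\Delta(e\mid\psi)^+$, so we state both requirements.

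With independent states, every adaptive submodular function is fully adaptive submodular (see also \citealp{fk16}). To see this, take an optimal policy for $(\psi',W,a)$ that avoids $\dom(\psi')$ and run it from $\psi$. Its observations have the same distribution, and no term of \eqref{eq:tele} decreases.

\begin{definition}[Pointwise Submodularity]
The function $f$ is pointwise submodular if $f(\cdot,\phi)$ is a submodular set function for every realization $\phi$.
\end{definition}

\section{Random-Order Greedy Policy}

The Random-Order Greedy Policy $\pi^{ro}$ (Algorithm~\ref{alg:ro}) examines $k$ distinct items, drawn at random. It selects an item if the marginal utility of that item is positive at that moment. It never returns to an item that it has passed over.

\begin{algorithm}[ht]
\caption{Random-Order Greedy Policy $\pi^{ro}$}
\label{alg:ro}
\begin{algorithmic}[1]
\STATE draw a uniformly random order $e_1,\dots,e_n$ of $E$; set $\psi\leftarrow\emptyset$;
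\FOR{$r=1,\dots,k$}
\IF{$\Delta(e_r\mid\psi)>0$}
\STATE select $e_r$ and add its state to $\psi$;
\ENDIF
\ENDFOR
\RETURN $\dom(\psi)$
\end{algorithmic}
\end{algorithm}

The guarantee below is stated against the unconstrained optimum, which is at least $\OPT_k$.

\begin{theorem}\label{thm:alg}
Let $f$ be fully adaptive submodular. The policy $\pi^{ro}$ makes $k$ value oracle queries, and for every $t\in(0,1)$ with $t\le k/n$,
\[
f_{avg}(\pi^{ro})\ge\big(t+\sqrt{1-t^2}-1\big)\OPT.
\]
In particular, its approximation ratio is at least $\sqrt2-1$ whenever $k\ge n/\sqrt2$.
\end{theorem}

\emph{Proof:} Each round makes one query. To bound the utility, we compare $\pi^{ro}$ with a process that selects every item that it examines. Let $B_s$ contain each item independently with probability $s$, independently of $\Phi$. Define
\[
G(s)=\E[f(B_s,\Phi)],\qquad
c(s)=\sum_{e\in E}\E\big[\Delta(e\mid\Phi_{B_s-e})^+\big],\qquad
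m(s)=\sum_{e\in E}\E\big[\Delta(e\mid\Phi_{B_s-e})^-\big].
\]
All three are polynomials in $s$. For $e\notin S$ we have $\E[f(S+e,\Phi)-f(S,\Phi)]=\E[\Delta(e\mid\Phi_S)]$. Differentiating with respect to each inclusion probability gives
\begin{equation}\label{eq:deriv}
G'(s)=c(s)-m(s).
\end{equation}

We need three lemmas. The first says that $\pi^{ro}$ collects the gains of the comparison process and avoids its losses.

\begin{lemma}\label{lem:dom}
If $t\le k/n$, then $f_{avg}(\pi^{ro})\ge G(t)+\int_0^t m(s)\,ds$.
\end{lemma}

\emph{Proof:} Let $c_r=\E[\Delta(e_r\mid\Phi_{\{e_1,\dots,e_{r-1}\}})^+]$. The observations of $\pi^{ro}$ before round $r$ are contained in $\Phi_{\{e_1,\dots,e_{r-1}\}}$. By \eqref{eq:tele} and adaptive submodularity,
\[
f_{avg}(\pi^{ro})\ge G(0)+\sum_{r\le k}c_r.
\]
The sequence $c_r$ is non-negative. It is also non-increasing, because
$c_{r+1}\le\E[\Delta(e_{r+1}\mid\Phi_{\{e_1,\dots,e_{r-1}\}})^+]=c_r$.

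Generate the order by giving each item an independent uniform time in $[0,1]$. Let $X$ count the items whose time is at most $t$. Then $X$ is independent of the order and of $\Phi$, and $\E[X]=tn\le k$. Conditioning on the time of each item gives
\[
\int_0^t c(s)\,ds=\E\Big[\sum_{r\le X}c_r\Big]\le\sum_{r\le k}c_r+c_k\,\E[X-k]\le\sum_{r\le k}c_r.
\]
The lemma now follows from \eqref{eq:deriv}. $\Box$

The second lemma is a special case of the sampling bound of \citet{ty21}. It is the only step that needs more than adaptive submodularity. For completeness, the appendix contains a short proof.

\begin{lemma}\label{lem:sample}
For every $s\in[0,1]$, we have $\E[V(\emptyset,B_s)]\ge s\,V(\emptyset,E)$.
\end{lemma}

\begin{lemma}\label{lem:two}
For every $s\in(0,1)$,
\[
c(s)+\frac{G(s)}{1-s}\ge\OPT
\qquad\text{and}\qquad
m(s)+\frac{G(s)}{s}\ge\OPT.
\]
\end{lemma}

\emph{Proof:} Let $\pi^*$ be a deterministic optimal policy for the unconstrained problem, and put
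\[
H=\E[f(E(\pi^*,\Phi)\cup B_s,\Phi)].
\]
Condition on the final observation $\psi^*$ of $\pi^*$, and let $h(S)=\E[f(\dom(\psi^*)\cup S,\Phi)\mid\Phi\sim\psi^*]$. An item of $\dom(\psi^*)$ has marginal value zero for $h$. Any other item $e\notin S$ has marginal value $\E[\Delta(e\mid\psi^*\cup\Phi_S)\mid\Phi\sim\psi^*]$, which is non-increasing in $S$. Thus $h$ is non-negative and submodular. Every submodular $h$ satisfies $\E[h(B_s)]\ge(1-s)h(\emptyset)+s\,h(E)$ \citep{fmv11}. Averaging over $\psi^*$ gives $H\ge(1-s)\OPT$.

The value $H$ is also obtained by selecting $B_s$ first and then running $\pi^*$. By \eqref{eq:tele} and adaptive submodularity,
\[
H\le G(s)+\E\Big[\sum_{e\notin B_s}\Delta(e\mid\Phi_{B_s})^+\Big]=G(s)+(1-s)c(s).
\]
This proves the first inequality.

For the second, fix $B\subseteq E$. Run a policy that attains $V(\emptyset,B)$, and then select the remaining items of $B$ one by one. When such an item $e$ is added, the current observation is contained in $\Phi_{B-e}$. Its marginal utility is therefore at least $-\Delta(e\mid\Phi_{B-e})^-$. Hence
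\[
\E[f(B,\Phi)]\ge G(0)+V(\emptyset,B)-\sum_{e\in B}\E\big[\Delta(e\mid\Phi_{B-e})^-\big].
\]
Now average over $B=B_s$. Lemma~\ref{lem:sample} and the identity $\OPT=G(0)+V(\emptyset,E)$ give
\[
G(s)+s\,m(s)\ge G(0)+s\,(\OPT-G(0))\ge s\,\OPT. \qquad\Box
\]

We return to the theorem. Let $u=1-\sqrt{1-t^2}$, so that $0<u<t$. For $s\in[u,t]$ define
\[
\lambda(s)=\frac{(1-u)^2-(1-s)^2}{2s(1-s)},
\qquad\text{so that}\qquad
1-\lambda(s)=\frac{t^2-s^2}{2s(1-s)}.
\]
Then $0\le\lambda\le1$, $\lambda(u)=0$ and $\lambda(t)=1$. The derivative of $s(1-s)\lambda(s)$ is $1-s$, which is equivalent to
\[
\lambda'(s)=\frac{\lambda(s)}{1-s}+\frac{1-\lambda(s)}{s}.
\]
Add the two inequalities of Lemma~\ref{lem:two} with weights $\lambda$ and $1-\lambda$. By \eqref{eq:deriv},
\[
\OPT\le\lambda c+(1-\lambda)m+\lambda'G=(\lambda G)'+m.
\]
Integrating over $[u,t]$, and then using $m\ge0$ and Lemma~\ref{lem:dom}, we obtain
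\[
(t-u)\OPT\le G(t)+\int_u^t m(s)\,ds\le f_{avg}(\pi^{ro}).
\]
For $t=1/\sqrt2$ we have $t-u=\sqrt2-1$. $\Box$

\section{A Matching Hardness Result}\label{sec:hard}

All of our hard instances are explicit. States are bit strings of polynomial length. The values $f(S,\phi)$ and $\Delta(e\mid\psi)$ can be computed in polynomial time, and so can a sample of $\Phi$ conditioned on any $\psi$. An \emph{efficient policy} is a randomized polynomial-time algorithm that receives the full description of the instance and sees the states of the items that it selects. In particular, it can make value oracle queries at arbitrary partial realizations. We write UGC for the Unique Games Conjecture of \citet{khot02}.

\begin{theorem}\label{thm:hard}
Assume UGC and $\mathrm{NP}\ne\mathrm{RP}$. For every constant $\rho>\sqrt2-1$, no efficient policy achieves the ratio $\rho$ for the unconstrained maximization of non-negative fully adaptive submodular functions. The same holds under the constraint $k=\lceil tn\rceil$, for every fixed rational $t\in(0,1]$.
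\end{theorem}

We describe the problem that we reduce from, build the instance, and then prove the theorem.

\subsection{Ordering Problems}

Fix an arity and a payoff function $P$ that maps each order of that many positions to a rational number in $[0,1]$. An \emph{ordering instance} consists of variables and constraints. A constraint $C$ is a tuple of distinct variables, one for each position. It has a rational weight $w_C>0$, and the weights sum to one. An order $\prec$ of the variables induces an order $\prec_C$ of the positions of $C$, and its value is
\[
\val(\prec)=\sum_Cw_C\,P(\prec_C).
\]
Let $P_{\max}$ be the largest payoff, and let $P_{\rm avg}$ be the expected payoff of a uniformly random order.

\begin{lemma}[\citealp{ghmrc11}]\label{lem:ocsp}
Assume UGC. For every $P$ and every $\epsilon>0$, it is NP-hard to distinguish ordering instances in which some order has value at least $P_{\max}-\epsilon$ from those in which every order has value at most $P_{\rm avg}+\epsilon$.
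\end{lemma}

Our constraints have $2K$ positions, for a large constant $K$. We call $K$ of them \emph{sources} and the other $K$ \emph{targets}. A variable may be a source in one constraint and a target in another. Put $u=1-1/\sqrt2$ and $q=\lfloor uK\rfloor$. For $0\le i<K$ and $0\le y\le K$, define
\begin{equation}\label{eq:sigma}
\sigma(i,y)=1-\one[i\ge q]\,\frac{y}{K-q}.
\end{equation}
This function is non-increasing in both arguments, and $\sigma(i,0)=1$. Given an order of the positions, let $y_i$ be the number of targets that precede the $(i+1)$-th source in that order. The payoff is
\begin{equation}\label{eq:payoff}
P=\frac1K\sum_{i=0}^{K-1}\sigma(i,y_i)^+.
\end{equation}
Call a constraint \emph{good} under an order if all of its sources precede all of its targets. We have $0\le P\le1$, and $P=1$ exactly for good constraints.

To compute $P_{\rm avg}$, generate a random order from independent uniform times. As $K\to\infty$, the empirical distribution functions of the source times and of the target times both converge uniformly to the identity. Hence $\max_i|y_i-i|/K\to0$ in probability. The function $\sigma$ is Lipschitz in $y/K$, uniformly in $K$, and $P$ is bounded. So we may replace $y_i$ by $i$ in the limit, and
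\begin{equation}\label{eq:avg}
\lim_{K\to\infty}P_{\rm avg}=u+\int_u^{1-u}\Big(1-\frac{s}{1-u}\Big)ds=u+\frac{(1-2u)^2}{2(1-u)}=\sqrt2-1.
\end{equation}

Fix a small rational $\epsilon>0$, and choose $K$ so that $P_{\rm avg}\le\sqrt2-1+\epsilon$. Let $P_2<1$ be the second largest payoff. By Lemma~\ref{lem:ocsp} with accuracy $\epsilon(1-P_2)$, it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item \textbf{Yes:} under some order, the good constraints have total weight at least $1-\epsilon$.
\item \textbf{No:} every order has value at most $P_{\rm avg}+\epsilon$.
\end{itemize}

\subsection{The Adaptive Instance}

The items are the $n$ variables of the ordering instance. Each constraint plays the role of the two transmitters in the introduction. Its sources occasionally make a target very costly, and selecting enough sources reveals when this has happened. The first $q$ selected sources reveal no such event.

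Put $\delta=\epsilon/n^2$. Let $w_{\min}$ be the smallest weight, so that there are at most $1/w_{\min}$ constraints. Let $N=2^\ell$ be the least power of two with
\begin{equation}\label{eq:N}
N\ge\frac{2K^3}{\delta\,w_{\min}}.
\end{equation}

\paragraph{The prior.}
Let $C$ be a constraint with source set $A_C$ and target set $T_C$. For each $b\in T_C$, each level $j\in\{q+1,\dots,K\}$ and each $J\subseteq A_C$ with $|J|=j-1$, draw an independent uniform string of $\ell$ bits. Give a copy of this string to every item of $A_C\setminus J$. The state of an item is the list of all strings that it receives. Define the \emph{secret} $Z_{C,b,j}$ as the bitwise XOR of these strings over all $J$. This is the threshold scheme of \citet{isn89}, and it has the following property.
\begin{quote}
$(\ast)$ If $|S\cap A_C|\ge j$, then $\Phi_S$ determines $Z_{C,b,j}$. Otherwise $Z_{C,b,j}$ is uniform given $\Phi_S$.
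\end{quote}
Indeed, in the first case every $J$ misses some item of $S\cap A_C$, so all the strings are seen. In the second case some $J$ contains $S\cap A_C$, and its string is independent of everything that is seen.

\paragraph{The utility function.}
For a set $S$ with $i=|S\cap A_C|$, let
\[
f_C(S,\Phi)=\frac iK-\frac{(i-q)^+}{K-q}
+\frac{N}{K(K-q)}\,\big|\{(b,j):\ b\in T_C\setminus S,\ q<j\le i,\ Z_{C,b,j}=0\}\big|.
\]
This is non-negative because $i/K\ge(i-q)/(K-q)$ for $i\le K$. We set
\begin{equation}\label{eq:f}
f(S,\Phi)=\sum_Cw_C\,f_C(S,\Phi)+\delta\,|S|\,(n-|S|).
\end{equation}
Then $f\ge0$ and $f(\emptyset,\Phi)=0$. The last term of \eqref{eq:f} is at most $\epsilon$.

\paragraph{The marginal utilities.}
Let $S=\dom(\psi)$, $i=|S\cap A_C|$ and $y=|S\cap T_C|$. First consider adding a source of $C$. If $i<q$, then $f_C$ grows by $1/K$. If $i\ge q$, then level $i+1$ starts to count. By $(\ast)$, each secret of this level is zero with conditional probability $1/N$. So the expected change of $f_C$ is
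\[
\frac1K-\frac1{K-q}+\frac{K-y}{K(K-q)}=\frac1K\Big(1-\frac y{K-q}\Big).
\]
In both cases the expected change equals $\sigma(i,y)/K$. Next consider adding a target $b$ of $C$. This lowers $f_C$ by
\[
\frac{N}{K(K-q)}\,\big|\{j:\ q<j\le i,\ Z_{C,b,j}=0\}\big|,
\]
and $\psi$ determines this amount by $(\ast)$.

Let $M_e(\psi)$ be the sum of these losses, weighted by $w_C$, over the constraints in which $e$ is a target. For $e\notin S$ we have shown that
\begin{equation}\label{eq:marg}
\Delta(e\mid\psi)=\gamma_e(S)-M_e(\psi),
\end{equation}
where
\[
\gamma_e(S)=\sum_{C:\,e\in A_C}\frac{w_C}{K}\,\sigma\big(|S\cap A_C|,|S\cap T_C|\big)+\delta\,(n-2|S|-1).
\]
We say that $e$ is \emph{flagged} at $\psi$ if $M_e(\psi)>0$. No item is flagged at $\emptyset$. The following three properties hold.
\begin{enumerate}
\item[(a)] $\gamma_e(S)\le2$, and $\gamma_e(S)\ge\gamma_e(S')+\delta$ whenever $S\subsetneq S'\subseteq E-e$.
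\item[(b)] $M_e(\psi)$ is non-decreasing in $\psi$, and it is either $0$ or at least $2$.
\item[(c)] If $e\notin\dom(\psi)$ is not flagged at $\psi$, then $\Pr[e\text{ is flagged at }\Phi_{E-e}\mid\Phi\sim\psi]\le\delta/2$.
\end{enumerate}
Property (a) follows from the formula for $\gamma_e$, and (b) follows from \eqref{eq:N}. For (c), note that at most $K/w_{\min}$ secrets have $e$ as their target. Those that $\psi$ determines are non-zero, and each of the others is zero with conditional probability $1/N$. The union bound and \eqref{eq:N} give (c).

\begin{lemma}\label{lem:full}
A function whose marginal utilities have the form \eqref{eq:marg} and satisfy (a)--(c) is fully adaptive submodular.
\end{lemma}

\emph{Proof:} Adaptive submodularity follows at once from (a) and (b). Fix $W$, $a$ and $\psi\subsetneq\psi'$, with domains $S\subsetneq S'$. Consider all sequences $e_1,\dots,e_p$, with $0\le p\le a$, of distinct items of $W\setminus S'$ that are not flagged at $\psi'$. Choose one that maximizes
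\[
L=\sum_{r=1}^pg_r,\qquad\text{where }g_r=\gamma_{e_r}(S'\cup\{e_1,\dots,e_{r-1}\}).
\]
Deleting an item from a sequence does not decrease any other term. So every $g_r$ in the chosen sequence is non-negative.

We first show that $V(\psi',W,a)\le L$. Consider any run, started from $\psi'$, of a policy that selects at most $a$ items of $W$. An item that is flagged at $\psi'$ has non-positive marginal utility, by (a) and (b). Every other item has marginal utility at most its $\gamma$-value, and this value does not decrease when the flagged items are deleted from the run. So the sum in \eqref{eq:tele} is at most $L$ on every run.

We next show that $V(\psi,W,a)\ge L$. Starting from $\psi$, go through the chosen sequence and select each item unless it is flagged at that moment. By (b), the item $e_r$ is not flagged at $\psi$. By (b) and (c), it is selected with probability at least $1-\delta/2$. When it is selected, the current set is a proper subset of $S'\cup\{e_1,\dots,e_{r-1}\}$, so its marginal utility is at least $g_r+\delta$. Also $g_r+\delta\le\gamma_{e_r}(S)\le2$. Its expected contribution to \eqref{eq:tele} is therefore at least
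\[
(1-\delta/2)(g_r+\delta)\ge g_r.
\]
Summing over $r$ completes the proof. $\Box$

\subsection{Proof of Theorem~\ref{thm:hard}}

Define the \emph{score} of a run as the sum $\sum_r\Delta(e_r\mid\psi_{r-1})$ of the marginal utilities of the selected items. The score can be computed in polynomial time. By \eqref{eq:tele}, the expected score of a policy $\pi$ is $f_{avg}(\pi)$.

\begin{lemma}\label{lem:gap}
In the Yes case, $\OPT\ge1-2\epsilon$. In either case, the score of every run of every policy is at most $\max_\prec\val(\prec)+\epsilon$.
\end{lemma}

\emph{Proof:} In the Yes case, go through the items in the promised order and select each one unless it is flagged at that moment. By (c), each item is selected with probability at least $1-\delta/2$. Let $C$ be a good constraint, and apply \eqref{eq:tele} to $f_C$. Each selected source contributes $\sigma(i,0)/K=1/K$. Each selected target contributes zero, because it is not flagged. So the expected final value of $f_C$ is at least $1-\delta/2$. All other terms of \eqref{eq:f} are non-negative. Hence $\OPT\ge(1-\epsilon)(1-\delta/2)\ge1-2\epsilon$.

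Now take any run. Let $\prec$ list the selected items in their order of selection, followed by the other items. The terms $-M_e$ in \eqref{eq:marg} are non-positive. The last term of \eqref{eq:f} contributes at most $\epsilon$ to the score. If $j$ sources of $C$ are selected, then the remaining contribution of $C$ is
\[
\frac{w_C}{K}\sum_{i<j}\sigma(i,y_i)\le w_C\,P(\prec_C).
\]
Summing over $C$ bounds the score by $\val(\prec)+\epsilon$. $\Box$

Suppose that an efficient policy achieves the ratio $\rho>\sqrt2-1$. Choose $\epsilon$ so small that $\rho(1-2\epsilon)\ge\sqrt2-1+4\epsilon$. Given an ordering instance, build the adaptive instance, which is fully adaptive submodular by Lemma~\ref{lem:full}. Sample $\Phi$, simulate the policy, and accept if the score exceeds $\sqrt2-1+3\epsilon$.

In the No case we never accept, by Lemma~\ref{lem:gap}. In the Yes case the expected score is at least $\sqrt2-1+4\epsilon$. The score never exceeds $3$, so we accept with probability at least $\epsilon/3$. Repeating the test a constant number of times gives $\mathrm{NP}=\mathrm{RP}$.

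For the constraint $k=\lceil tn\rceil$, first add variables that occur in no constraint, until the original variables number at most $tn$. The policy in the Yes case can ignore the new variables, so it is feasible. The rest of the argument is unchanged. $\Box$

\section{Independent States and Pointwise Submodularity}

The instances above use correlated states. One might hope that the ratio $1/2$ can be recovered when the states are independent and every realization gives an ordinary submodular function. It cannot.

\begin{theorem}\label{thm:ind}
Assume UGC and $\mathrm{NP}\ne\mathrm{RP}$. For every constant $\rho>\sqrt2/3\approx0.4714$, no efficient policy achieves the ratio $\rho$ for the unconstrained problem, even when the states are independent and $f$ is both adaptive submodular and pointwise submodular.
\end{theorem}

\emph{Proof:} We change the secrets and the functions $f_C$. For each constraint $C$, each target $b\in T_C$ and each pair $J\subseteq A_C$, give each of the two items of $J$ its own independent uniform string of $\ell$ bits. Let $Z_{C,b,J}$ be the XOR of the two strings. No string is shared, so the states are independent. Define
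\[
f_C(S,\Phi)=\frac{N}{K\binom K2}\sum_{(b,J):\,Z_{C,b,J}=0}\Big(\frac{|S\cap J|}{2}-\one[J+b\subseteq S]\Big).
\]
Each summand is non-negative and submodular in $S$. So the function $f$ given by \eqref{eq:f} is non-negative and pointwise submodular.

Every secret that involves an unselected source is uniform given the current observation. Hence, with $i$ sources and $y$ targets selected, adding a source changes $f_C$ in expectation by
\[
\frac{\binom K2-iy}{K\binom K2}=\frac{\sigma(i,y)}{K},
\qquad\text{where now}\qquad
\sigma(i,y)=1-\frac{2iy}{K(K-1)}.
\]
Adding a target $b$ lowers $f_C$ by $N/(K\binom K2)$ for each pair $J\subseteq S$ with $Z_{C,b,J}=0$. The current observation determines these secrets. Each item is the target of at most $K^2/w_{\min}$ secrets, so \eqref{eq:marg} and (a)--(c) hold with the same $N$ as in \eqref{eq:N}.

Define $P$ by \eqref{eq:payoff} with the new $\sigma$. Again $P=1$ exactly for good constraints. The argument for \eqref{eq:avg} now gives
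\[
\lim_{K\to\infty}P_{\rm avg}=\int_0^{1/\sqrt2}(1-2s^2)\,ds=\frac{\sqrt2}{3}.
\]
Lemmas~\ref{lem:full} and~\ref{lem:gap} and the final test apply with $\sqrt2/3$ in place of $\sqrt2-1$. $\Box$

\section{Extension to General Cardinality Constraints}

We now show that a small budget makes the problem strictly harder than the unconstrained one. For vertex sets $X,Y$ of a graph, let $e(X,Y)$ count the ordered adjacent pairs in $X\times Y$.

The Small Set Expansion Hypothesis (SSEH) of \citet{rs10} states the following. For every $\eta>0$ there is $\beta>0$ such that, given a $d$-regular graph on a vertex set $U$ and $\kappa=\beta|U|$, it is NP-hard to distinguish these two cases.
\begin{itemize}
\item \textbf{Yes:} some set $X$ of $\kappa$ vertices has $e(X,X)\ge(1-\eta)d\kappa$.
\item \textbf{No:} every set $X$ of $\kappa$ vertices has $e(X,X)\le\eta d\kappa$.
\end{itemize}
The same paper proves that SSEH implies UGC.

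\begin{theorem}\label{thm:card}
Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. For every constant $\rho>2/5$, no efficient policy achieves the ratio $\rho$ for maximizing non-negative fully adaptive submodular functions subject to a cardinality constraint.
\end{theorem}

\emph{Proof:} We add many \emph{light} items to the construction of Section~\ref{sec:hard}. Their value is eroded as variables are selected. A policy can avoid this erosion only if its light items are concentrated on a set of vertices with many internal edges.

Let $1/\epsilon$ be a large integer. Put $\mu=1/4$ and $\eta=\epsilon^3/32$. Define $\sigma$ by \eqref{eq:sigma} with $q=\lfloor K/5\rfloor$, and use the payoff
\[
P=\mu+\frac1K\sum_{i=0}^{K-1}\big(\sigma(i,y_i)-\mu\big)^+.
\]
As before, $0\le P\le1$, and $P=1$ exactly for good constraints. The argument for \eqref{eq:avg} gives
\[
\lim_{K\to\infty}P_{\rm avg}=\frac14+\frac15\cdot\frac34+\int_{1/5}^{3/5}\Big(\frac34-\frac{5s}4\Big)ds=\frac12.
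\]
Choose $K$ with $P_{\rm avg}\le1/2+\epsilon$. From one instance of satisfiability we obtain an ordering instance and a graph that are either both Yes instances or both No instances. We may assume that $\kappa\ge2$.

\paragraph{The instance.}
Let $n_0$ be the number of variables, and put $R=n_0/\epsilon$. The items are the variables together with $R$ light copies of each vertex. Let $n$ be the total number of items, and set
\[
k=\kappa R+n_0\le(1+\epsilon)\kappa R.
\]
For $v\in U$, let $A_v$ be the set of the $D=dR$ copies of neighbors of $v$. Write $i_v=|S\cap A_v|$. Give each variable $b$ the weight $\omega_b=\sum_{C:\,b\in A_C}w_C/K$. These weights sum to one, and we write $\omega(S)$ for the weight of the variables in $S$.

For each vertex $v$, each variable $b$ and each level $j$ with $\epsilon D<j\le D$, draw an independent uniform polynomial of degree less than $j$ over the field with $N=2^\ell>D$ elements. Give its values at $D$ distinct non-zero points to the items of $A_v$, one value to each. Let $Z_{v,b,j}$ be its value at zero. This is the scheme of \citet{shamir79}, and it satisfies $(\ast)$ with $A_v$ in place of $A_C$. Add to \eqref{eq:f} the non-negative function
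\[
f'(S,\Phi)=\frac{\mu}{\kappa D}\sum_{v\in U}\ \sum_{\text{variables }b\notin S}\omega_b
\Big(\min\{i_v,\epsilon D\}+N\,\big|\{j:\ \epsilon D<j\le i_v,\ Z_{v,b,j}=0\}\big|\Big).
\]

To describe its marginal utilities, define two non-decreasing set functions:
\[
\theta(S)=\frac1{\kappa D}\sum_v\min\{i_v,\epsilon D\},
\qquad
\nu(S)=\frac1{\kappa D}\sum_v(i_v-\epsilon D)^+.
\]
Their sum is the number of light items in $S$ divided by $\kappa R$. When $i_v$ grows by one, each bracket of $f'$ that belongs to $v$ grows by exactly one in conditional expectation. A light item lies in $d$ of the sets $A_v$, so its marginal utility for $f'$ is
\[
\frac{\mu}{\kappa R}\,(1-\omega(S)).
\]
A variable $b$ has marginal utility $-\mu\omega_b\theta(S)$ for $f'$, less $\mu\omega_bN/(\kappa D)$ for each revealed secret $Z_{v,b,j}$ that is zero. We put these last losses into $M_b$, and the other terms into $\gamma$. The new terms of $\gamma$ are non-increasing in $S$, and (a) still holds. Properties (b) and (c) hold once $N$ is large enough, and a polynomial $\ell$ suffices. By Lemma~\ref{lem:full}, the instance is fully adaptive submodular.

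\paragraph{The Yes case.}
First select all $\kappa R$ copies of the vertices in the promised set $X$. This contributes $\mu$ to $f'$ in expectation. Bound the minimum in $\theta$ by $\epsilon D$ for $v\in X$, and by $i_v$ for $v\notin X$. This gives $\theta\le\epsilon+\eta\le2\epsilon$.

Then go through the variables in the promised order and skip those that are flagged. This costs at most $2\mu\epsilon$ in $f'$. As in Lemma~\ref{lem:gap}, the expected value of $\sum_Cw_Cf_C$ is at least $1-2\epsilon$. The policy is feasible, so
\[
\OPT_k\ge(1+\mu)(1-2\epsilon)=\tfrac54(1-2\epsilon).
\]

\paragraph{The No case.}
We use the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:sse}
In the No case, $\nu(S)\le\epsilon$ for every set $S$ of at most $k$ items.
\end{lemma}

Consider any feasible run, with final set $S$, and follow the quantity $\mu\theta(1-\omega)$ along it. When a variable is selected, its marginal utility for $f'$ is at most the change in this quantity. When a light item is selected, its marginal utility exceeds that change by at most $\mu$ times the increase in $\nu$. Since $\theta(S)\le1+\epsilon$, the function $f'$ contributes to the score at most
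\[
\mu\theta(S)(1-\omega(S))+\mu\nu(S)\le\mu(1-\omega(S))+\epsilon.
\]
Let $j_C$ be the number of selected sources of $C$. Then $1-\omega(S)=\sum_Cw_C(1-j_C/K)$. Order the variables as in Lemma~\ref{lem:gap}. The whole score is at most
\[
\sum_Cw_C\Big(\frac1K\sum_{i<j_C}\sigma(i,y_i)+\mu\Big(1-\frac{j_C}K\Big)\Big)+2\epsilon
\le\val(\prec)+2\epsilon\le\frac12+4\epsilon.
\]

In both cases the score of a feasible run is at most $1+\mu(1+\epsilon)+\epsilon\le3$. If $\rho>2/5$, choose $\epsilon$ so that $\frac54\rho(1-2\epsilon)\ge\frac12+5\epsilon$. Simulating the policy and accepting when the score exceeds $\frac12+4\epsilon$ gives $\mathrm{NP}=\mathrm{RP}$, as in the proof of Theorem~\ref{thm:hard}. $\Box$

\section{Conclusion}

Under the Unique Games Conjecture, the approximation threshold of unconstrained fully adaptive submodular maximization is exactly $\sqrt2-1$. One pass in random order attains it, and the threshold is the same for every budget $k\ge n/\sqrt2$. The loss relative to the non-adaptive ratio $1/2$ comes from the difficulty of choosing the order of the selections.

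Our two further upper bounds are not known to be tight. With independent states, the unconstrained threshold lies between $\sqrt2-1$ and $\sqrt2/3$. For general cardinality constraints, the threshold lies between the ratio $1/e$ of \citet{tang21} and $2/5$. It is also open whether Theorem~\ref{thm:hard} has an unconditional counterpart in terms of value oracle queries.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sample}}

We prove by induction on $|W|$ that $\E[V(\psi,B_s\cap W)]\ge s\,V(\psi,W)$ for every $\psi$ and every $W$ disjoint from $\dom(\psi)$. Since $V\ge0$, the claim holds when $V(\psi,W)=0$, and in particular when $W=\emptyset$.

Otherwise, let $e$ be the first item of a deterministic optimal policy. Let $\psi^e$ be $\psi$ extended by the random state of $e$, drawn given $\Phi\sim\psi$. Then
\[
V(\psi,W)=\Delta(e\mid\psi)+\E[V(\psi^e,W-e)].
\]
For every fixed $B\subseteq E$,
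\[
V(\psi,B\cap W)\ge\one[e\in B]\,\Delta(e\mid\psi)+\E\big[V(\psi^e,B\cap(W-e))\big].
\]
If $e\in B$, this holds because a policy may select $e$ first. If $e\notin B$, it follows from fully adaptive submodularity. Average over $B=B_s$, and apply the induction hypothesis to each value of $\psi^e$. The right side becomes at least
\[
s\,\Delta(e\mid\psi)+s\,\E[V(\psi^e,W-e)]=s\,V(\psi,W).\qquad\Box
\]

\subsection{Proof of Lemma~\ref{lem:sse}}

We first show that every vertex set $Y$ with $|Y|\le4\kappa/\epsilon$ satisfies $e(Y,Y)\le\epsilon d\kappa$. If $|Y|\le\kappa$, extend $Y$ to a set of $\kappa$ vertices and use $\eta\le\epsilon$. Otherwise, a uniformly random subset of $\kappa$ vertices of $Y$ contains any given pair with probability at least $\kappa^2/(2|Y|^2)\ge\epsilon^2/32$. So $e(Y,Y)\le32\eta d\kappa/\epsilon^2=\epsilon d\kappa$.

Let $x_v$ be the fraction of the copies of $v$ that lie in $S$. Then $x\in[0,1]^U$ and $\sum_vx_v\le2\kappa$. Writing $\Gamma(v)$ for the neighborhood of $v$, we have
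\[
\nu(S)=\frac1{\kappa d}\sum_v\Big(\sum_{v'\in\Gamma(v)}x_{v'}-\epsilon d\Big)^+.
\]
The right side is convex in $x$. It therefore suffices to bound it at the extreme points of this polytope, which are the indicator vectors of sets $X$ with $|X|\le2\kappa$.

Let $X'$ be the set of vertices with more than $\epsilon d$ neighbors in $X$. Then $|X'|\le2\kappa/\epsilon$, so $Y=X\cup X'$ has at most $4\kappa/\epsilon$ vertices. The sum above is at most $e(X',X)\le e(Y,Y)\le\epsilon d\kappa$. Hence $\nu(S)\le\epsilon$. $\Box$

\begin{thebibliography}{99}
\small

\bibitem[Abdi et~al.(2026)]{abhkm26}
H.~Abdi, K.~Banihashem, M.~T. Hajiaghayi, S.~Kintali, D.~Mittal. 2026. Optimal submodular secretary and beyond. arXiv:2611.17292.

\bibitem[Aggarwal and Lu(2026)]{al26}
V.~Aggarwal, Y.~Lu. 2026. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

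\bibitem[Amanatidis et~al.(2020)]{afllr20}
G.~Amanatidis, F.~Fusco, P.~Lazos, S.~Leonardi, R.~Reiffenh\"auser. 2020. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. \emph{NeurIPS}.

\bibitem[Buchbinder and Feldman(2024)]{bf24}
N.~Buchbinder, M.~Feldman. 2024. Constrained submodular maximization via new bounds for DR-submodular functions. \emph{STOC}.

\bibitem[Buchbinder et~al.(2014)]{bfns14}
N.~Buchbinder, M.~Feldman, J.~Naor, R.~Schwartz. 2014. Submodular maximization with cardinality constraints. \emph{SODA}.

\bibitem[Buchbinder et~al.(2015)]{bfns15}
N.~Buchbinder, M.~Feldman, J.~Naor, R.~Schwartz. 2015. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. \emph{SIAM Journal on Computing} 44(5).

\bibitem[Feige et~al.(2011)]{fmv11}
U.~Feige, V.~S. Mirrokni, J.~Vondr\'ak. 2011. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing} 40(4).

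\bibitem[Fujii and Kashima(2016)]{fk16}
K.~Fujii, H.~Kashima. 2016. Budgeted stream-based active learning via adaptive submodular maximization. \emph{NIPS}.

\bibitem[Golovin and Krause(2011)]{gk11}
D.~Golovin, A.~Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42, 427--486.

\bibitem[Gotovos et~al.(2015)]{gkk15}
A.~Gotovos, A.~Karbasi, A.~Krause. 2015. Non-monotone adaptive submodular maximization. \emph{IJCAI}.

\bibitem[Guruswami et~al.(2011)]{ghmrc11}
V.~Guruswami, J.~H{\aa}stad, R.~Manokaran, P.~Raghavendra, M.~Charikar. 2011. Beating the random ordering is hard: Every ordering CSP is approximation resistant. \emph{SIAM Journal on Computing} 40(3), 878--914.

\bibitem[Hajiaghayi(2026)]{haj26}
M.~T. Hajiaghayi. 2026. Fully dynamic unconstrained submodular maximization. arXiv:2610.38865.

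\bibitem[Ito et~al.(1989)]{isn89}
M.~Ito, A.~Saito, T.~Nishizeki. 1989. Secret sharing scheme realizing general access structure. \emph{Electronics and Communications in Japan, Part III} 72(9).

\bibitem[Khot(2002)]{khot02}
S.~Khot. 2002. On the power of unique 2-prover 1-round games. \emph{STOC}.

\bibitem[Raghavendra and Steurer(2010)]{rs10}
P.~Raghavendra, D.~Steurer. 2010. Graph expansion and the Unique Games Conjecture. \emph{STOC}.

\bibitem[Shamir(1979)]{shamir79}
A.~Shamir. 1979. How to share a secret. \emph{Communications of the ACM} 22(11).

\bibitem[Tang(2021a)]{tang21}
S.~Tang. 2021a. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. \emph{Theoretical Computer Science} 850, 249--261. arXiv:2008.05004.

\bibitem[Tang(2021b)]{tang21b}
S.~Tang. 2021b. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization subject to knapsack and $k$-system constraints. arXiv:2104.04853.

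\bibitem[Tang and Yuan(2021)]{ty21}
S.~Tang, J.~Yuan. 2021. Optimal sampling gaps for adaptive submodular maximization. arXiv:2104.01750.

\end{thebibliography}

\end{document}
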